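# Necessary and sufficient conditions for a consistent Bayes factor for testing the Kendall rank correlation coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayes factor for Kendall's $\tau$ can be obtained by treating the limiting normal law of the test statistic as a likelihood. Zhang, Ye and Wang showed that it is consistent under a truncated normal prior whose location $\lambda_n$ and scale $\kappa_n$ have orders $n^{-a}$ and $n^{-b}$, with $0\le a\le b<1/2$. In this paper, we determine all sequences of priors for which this Bayes factor is consistent, both in probability and almost surely, with no assumption on the bivariate distribution. For truncated normal priors, consistency in probability holds exactly when $\sqrt n(|\lambda_n|+\kappa_n)\to\infty$ and $\lambda_n/(n\kappa_n^2)\to0$. Almost sure consistency holds exactly when, in addition, one explicit series converges. The series contains a sharp constant, which equals $9(\sqrt2-1)$ when $\tau=0$ is tested. For regular fixed priors we also find the exact asymptotic worst-case probability of rejecting a true null hypothesis. At $\tau=0$ it is roughly $n^{-0.134}$, and a studentized Bayes factor with the same closed form reduces it to order $(n\log n)^{-1/2}$.

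**Key words:** Bayes factor, consistency, integral test, Kendall's $\tau$, prior elicitation.

## 1 Introduction

Kendall's $\tau$ coefficient (Kendall 1938) measures the association between two ordinal variables by comparing the numbers of concordant and discordant pairs. It requires no moments and no parametric model, so guarantees for procedures based on it should ideally cover every bivariate distribution.

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be independent observations from a distribution $P$ on $\mathbb R^2$, with ties allowed. Put $Q(Z_i,Z_j)=\operatorname{sgn}\{(X_i-X_j)(Y_i-Y_j)\}$ and $\tau=EQ(Z_1,Z_2)$. For a given $\tau_0\in(-1,1)$, we consider
$$H_0:\tau=\tau_0\quad\text{versus}\quad H_1:\tau\ne\tau_0, \tag{1}$$
together with the standardized statistic
$$T_n=\frac{\sum_{1\le i<j\le n}\{Q(Z_i,Z_j)-\tau_0\}}{\sqrt{n(n-1)(2n+5)/18}}. \tag{2}$$

A Bayes factor (Kass and Raftery 1995) is a ratio of marginal likelihoods, and (1) does not supply a likelihood. Building on Johnson (2005), Yuan and Johnson (2008) therefore modeled $T_n$ as a normal variable with unit variance and put a normal prior on its mean. Van Doorn et al. (2018) used the same working likelihood with a prior on $\Delta=\tau-\tau_0$ derived from the bivariate normal model. Zhang, Ye and Wang (2021) gave $\Delta$ a truncated normal prior with location of order $n^{-a}$ and scale of order $n^{-b}$. They proved consistency in probability for $0\le a\le b<1/2$, and described this restriction as necessary. Theirs is the closest result to ours, and we know of no stronger consistency theorem for this Bayes factor.

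The wider literature does not identify the priors that give consistency here; see Chib and Kuffner (2016) for a review. Johnson and Rossell (2010) and Johnson, Pramanik and Shudde (2023) study the accumulation of evidence under particular classes of priors. Chatterjee, Maitra and Bhattacharya (2020) find the almost sure limit of $n^{-1}$ times a log Bayes factor, but that limit is typically zero under a nested null hypothesis. Rubin and Sethuraman (1965) and Datta et al. (2026) study critical values and error rates for fixed priors in parametric models. An extra difficulty in (1) is that the working variance of $T_n$ can be wrong even when $H_0$ is true.

In this paper, we answer the consistency question completely. Our contributions are the following.

- For arbitrary sequences of priors, we give necessary and sufficient conditions for consistency in probability and for almost sure consistency. The priors need not have densities or vary regularly with $n$.
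- For truncated normal priors, we express both criteria through the hyperparameters. The restriction $0\le a\le b<1/2$ is not necessary, and we find the exact region.
- For regular fixed priors, we find the exact asymptotic Type I error probability, both at each nondegenerate null distribution and in the worst case.
- We show that studentizing removes the loss caused by an underestimated variance, while keeping the closed form.

Section 2 describes the model and states the consistency criteria. Section 3 treats fixed priors and the studentized Bayes factor, and Section 4 concludes. The proofs are collected in the Appendix.

## 2 Bayesian inference

Section 2.1 defines the Bayes factor and finds the largest null variance of $T_n$. We treat general priors in Section 2.2 and truncated normal priors in Section 2.3. Section 2.4 draws the consequences for choosing hyperparameters.

### 2.1 Bayesian modeling of test statistics

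Write $c_n=3\sqrt n/2$ and $J=[-1-\tau_0,1-\tau_0]$. The working model is $T_n\sim N(c_n\Delta,1)$, with $\Delta=0$ under $H_0$ and $\Delta\sim\Pi_n$ under $H_1$. The prior $\Pi_n$ is usually supported on $J$, but we allow any nonrandom probability measure on $\mathbb R$. The Bayes factor at sample size $n$ is
$$\mathrm{BF}_{01}(n)=\frac1{L_n(T_n)},\qquad L_n(t)=\int\exp\Bigl(c_n\Delta t-\frac{c_n^2\Delta^2}2\Bigr)\,\Pi_n(d\Delta). \tag{3}$$
The working model serves only to define (3). All probabilities below refer to the actual distribution of the data.

Let $\mathcal P_0$ be the set of distributions with $\tau=\tau_0$. We call the Bayes factor *consistent* if it tends in probability to $\infty$ under every $P\in\mathcal P_0$, and to $0$ under every $P\notin\mathcal P_0$. We call it *strongly consistent* if these limits hold almost surely. The second notion is the relevant one when the Bayes factor is recomputed as data accumulate.

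Let $Q_1(z)=EQ(z,Z_2)$ and
$$v(P)=9\operatorname{Var}Q_1(Z_1). \tag{4}$$
Under $P\in\mathcal P_0$, the limit law of $T_n$ is $N(0,v(P))$ (Hoeffding 1948). Independent continuous variables have $v(P)=1$, but other null distributions can have a much larger value.

**Lemma 1.** *Let $p=(1+|\tau_0|)/2$. Then*
$$\gamma:=\max_{P\in\mathcal P_0}v(P)=36\,(p^{3/2}-p^2). \tag{5}$$
*For $\tau_0\ge0$, the maximum is attained at the copula $P^*$ under which $X$ is uniform on $(0,1)$, $Y=X+1-\sqrt p$ if $X\le\sqrt p$, and $Y=1-X$ otherwise. For $\tau_0<0$, replace $Y$ by $1-Y$. In particular, $\gamma=9(\sqrt2-1)\approx3.728$ when $\tau_0=0$.*

This lemma is a translation of an extremal graph theorem of Ahlswede and Katona (1978). Daniels and Kendall (1947) gave the bound $v(P)\le9(1-\tau^2)/2$, and their canonical ranking is a finite counterpart of $P^*$.

### 2.2 The Bayes factor based on an arbitrary prior

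Consider the following two conditions on the priors.

**(C0)** For every $M>0$, $\ \Pi_n(|\Delta|\le M/\sqrt n)\to0$.

**(C1)** For every $\varepsilon>0$,
$$\int_{(0,\varepsilon]}e^{n\varepsilon|\Delta|}\,\Pi_n(d\Delta)\to\infty\quad\text{and}\quad\int_{[-\varepsilon,0)}e^{n\varepsilon|\Delta|}\,\Pi_n(d\Delta)\to\infty .$$

The first says that the prior leaves the region that the data cannot distinguish from $H_0$. The second says that it keeps enough mass on small effects of both signs.

**Theorem 1.** *Let $(\Pi_n)$ be any sequence of priors.*

*(a) If (C0) holds, then $\mathrm{BF}_{01}(n)\to\infty$ in probability under every $P\in\mathcal P_0$. If (C0) fails, this convergence holds under no $P\in\mathcal P_0$.*

*(b) If (C1) holds, then $\mathrm{BF}_{01}(n)\to0$ almost surely under every $P\notin\mathcal P_0$. If (C1) fails, even convergence in probability fails under some bivariate normal $P\notin\mathcal P_0$.*

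*Hence the Bayes factor is consistent if and only if (C0) and (C1) hold.*

Almost sure behavior under $H_0$ is more delicate. For an evidence threshold $K>0$, define the critical value
$$t_n(K)=\inf\{|t|:L_n(t)\ge1/K\},$$
which is computed from the prior alone. Under (C0), $t_n(K)\to\infty$, although it may do so very irregularly. For any sequence $u=(u_n)$ tending to infinity and any $v>0$, put
$$\bar u_n=\min_{n\le m\le2n}u_m\sqrt{m/n},\qquad S_N(u,v)=\sum_{n\ge N}\frac{\bar u_n}{n}\exp\Bigl(-\frac{\bar u_n^2}{2v}\Bigr). \tag{6}$$
We write $S(u,v)<\infty$ if this series converges. When $\sqrt n\,u_n$ is nondecreasing, $\bar u_n$ is simply $u_n$. Finally, let
$$e_N(P,K)=P\{\mathrm{BF}_{01}(n)\le K\text{ for some }n\ge N\}.$$

**Theorem 2.** *(a) Assume (C0). Let $P\in\mathcal P_0$ have $v=v(P)>0$, and let $K,A>0$. There is a constant $C$ such that, for all large $N$,*
$$C^{-1}\min\{1,S_N(t(K),v)\}-N^{-A}\le e_N(P,K)\le C\,S_{N/2}(t(K),v)+N^{-A}. \tag{7}$$
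*The probability that $\mathrm{BF}_{01}(n)\le K$ infinitely often is $0$ if $S(t(K),v)<\infty$, and is $1$ otherwise. If instead $v(P)=0$, then $\mathrm{BF}_{01}(n)\to\infty$ almost surely.*

*(b) The Bayes factor is strongly consistent if and only if (C0) and (C1) hold and $S(t(K),\gamma)<\infty$ for every $K>0$. In that case $\sup_{P\in\mathcal P_0}e_N(P,K)\to0$ for every $K>0$.*

The endpoints $\tau_0=\pm1$ need no separate theory. There $T_n=0$ almost surely under $H_0$. Theorem 1 and its proof remain valid if we keep only the half of (C1) that points into $J$, and the two notions of consistency coincide.

### 2.3 The Bayes factor based on the truncated normal prior

Now let $\Pi_n$ be the $N(\lambda_n,\kappa_n^2)$ distribution conditioned on $J$, where $\lambda_n\in\mathbb R$ and $\kappa_n>0$ are arbitrary. Set
$$r_n=\sqrt{1+9n\kappa_n^2/4},\qquad \mu_n=\frac{c_n\kappa_n^2T_n+\lambda_n}{r_n^2},\qquad \sigma_n=\frac{\kappa_n}{r_n}.$$
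With $\Phi$ the standard normal distribution function, completing the square in (3) gives
$$\mathrm{BF}_{01}(n)=r_n\exp\Bigl\{\frac12\Bigl(\frac{\lambda_n^2}{\kappa_n^2}-\frac{\mu_n^2}{\sigma_n^2}\Bigr)\Bigr\}\,
\frac{\Phi\bigl(\frac{1-\tau_0-\lambda_n}{\kappa_n}\bigr)-\Phi\bigl(\frac{-1-\tau_0-\lambda_n}{\kappa_n}\bigr)}{\Phi\bigl(\frac{1-\tau_0-\mu_n}{\sigma_n}\bigr)-\Phi\bigl(\frac{-1-\tau_0-\mu_n}{\sigma_n}\bigr)}. \tag{8}$$
This is the Bayes factor of Zhang, Ye and Wang (2021). The last fraction is inverted in their displayed formula. That appears to be a misprint, since the value $0.0869$ in their data example agrees with (8).

**Theorem 3.** *(a) The Bayes factor (8) is consistent if and only if*
$$\sqrt n\,(|\lambda_n|+\kappa_n)\to\infty\quad\text{and}\quad\frac{\lambda_n}{n\kappa_n^2}\to0. \tag{9}$$
*The first of these conditions is equivalent to (C0).*

*(b) Assume the first condition in (9), and define*
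$$h_n=\Bigl\{\frac{9n\lambda_n^2}{4(1+r_n)^2}+2\log r_n\Bigr\}^{1/2}. \tag{10}$$
*Let $P\in\mathcal P_0$ have $v(P)>0$. If $S(h,v(P))<\infty$, then $\mathrm{BF}_{01}(n)\to\infty$ almost surely. Otherwise $\liminf_n\mathrm{BF}_{01}(n)=0$ almost surely.*

*(c) The Bayes factor (8) is strongly consistent if and only if (9) holds and $S(h,\gamma)<\infty$.*

For this family, therefore, the threshold $K$ drops out of the criterion. When the series diverges, the Bayes factor tends to infinity in probability, and yet almost every sample path produces arbitrarily strong evidence against the true null hypothesis.

### 2.4 The selection of the hyperparameters

We write $x_n\asymp y_n$ when $x_n/y_n$ is bounded away from zero and infinity.

**Corollary 1.** *Suppose $|\lambda_n|\asymp n^{-a}$ and $\kappa_n\asymp n^{-b}$, where $a,b\in\mathbb R$. Consistency and strong consistency of (8) are each equivalent to*
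$$\min(a,b)<\tfrac12\quad\text{and}\quad 2b<1+a.$$

This region strictly contains the triangle $0\le a\le b<1/2$. For example, it contains $(1,0)$ and $(0.4,0.6)$, so neither $a\le b$ nor $b<1/2$ is necessary. The rates in Zhang, Ye and Wang (2021) are written with $O(\cdot)$. They must be read as exact orders, because $\lambda_n=0$ and $\kappa_n=1/n$ violate (9).

The two notions of consistency separate on the logarithmic scale.

**Corollary 2.** *Let $\lambda_n=0$ and $\kappa_n=n^{-1/2}(\log n)^q(\log\log n)^s$, with $q>0$ and $s\in\mathbb R$. Then (8) is consistent. It is strongly consistent if and only if $q>\gamma$, or $q=\gamma$ and $s>3\gamma/2$.*

When $\tau_0=0$, the critical power of $\log n$ is thus $9(\sqrt2-1)$. A calculation under independence alone would give the power $1$.

Our criteria also settle two earlier proposals. Zhang, Ye and Wang (2021, Section 2.3) elicit $\lambda_n$ from a power calculation, and $\kappa_n$ from a fixed prior probability that the effect has the wrong sign. For $\tau_0=0$ both are of order $n^{-1/2}$. If this rule is applied at each $n$, then (C0) fails, and the Bayes factor is inconsistent under every null distribution.

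Yuan and Johnson (2008) use $\Pi_n=N(0,\delta_n^2/n)$. Here (C0) means $\delta_n\to\infty$, and in that case
$$2\log\mathrm{BF}_{01}(n)=\log(1+9\delta_n^2/4)-\{1+o(1)\}T_n^2 .$$
Since $T_n^2/n\to9(\tau-\tau_0)^2/4$, their Bayes factor is consistent exactly when $\delta_n\to\infty$ and $\log\delta_n=o(n)$.

## 3 Fixed priors and error probabilities

Default priors usually do not depend on $n$. We study such priors in Section 3.1 and improve their worst-case behavior in Section 3.2.

### 3.1 The unmodified Bayes factor

**Theorem 4.** *Suppose $\Pi_n=\Pi$ for all $n$, where $\Pi$ is supported on $J$.*

*(a) The Bayes factor is consistent if and only if $\Pi(\{0\})=0$ and $\Pi$ gives positive mass to both $(0,\varepsilon)$ and $(-\varepsilon,0)$ for every $\varepsilon>0$.*

*(b) Let $P\in\mathcal P_0$. If $v(P)\le1$, every prior in (a) gives $\mathrm{BF}_{01}(n)\to\infty$ almost surely under $P$. If $v(P)>1$, some prior in (a) gives $\liminf_n\mathrm{BF}_{01}(n)=0$ almost surely under $P$.*

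*(c) Suppose $\Pi$ has a bounded density $f$ that is continuous and positive at $0$. Then the Bayes factor is strongly consistent. For $K>0$ and $P\in\mathcal P_0$ with $v=v(P)>0$,*
$$P\{\mathrm{BF}_{01}(n)\le K\}\sim\sqrt{\frac{2v}{\pi\log n}}\Bigl(\frac{8\pi K^2f(0)^2}{9n}\Bigr)^{1/(2v)},\qquad e_N(P,K)\asymp\frac{\sqrt{\log N}}{N^{1/(2v)}}. \tag{11}$$
*The suprema of these two probabilities over $\mathcal P_0$ satisfy (11) with $v=\gamma$.*

At $\tau_0=0$, the exponent $1/(2v)$ is $1/2$ for independent continuous variables, but only $(\sqrt2+1)/18\approx0.134$ in the worst case. Table 1 illustrates the difference for the default choice $(\lambda_n,\kappa_n)=(0,1)$.

| $n$ | $10^2$ | $10^4$ | $10^6$ |
|---|---|---|---|
| Independence ($v=1$) | 0.031 | 0.0023 | 0.0002 |
| The copula $P^*$ ($v=\gamma$) | 0.264 | 0.115 | 0.054 |

*Table 1: The normal approximation $2\{1-\Phi(t/\sqrt v)\}$, with $t^2=\log\{9n/(8\pi f(0)^2)\}$, to $P\{\mathrm{BF}_{01}(n)\le1\}$ when $\tau=\tau_0=0$. The entries are calculated from this formula, not simulated.*

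### 3.2 A studentized Bayes factor

The loss arises because the working variance is too small. Studentizing is the standard frequentist remedy (Samara and Randles 1988), and it can be used here as well. Let $\hat\tau_n=\binom n2^{-1}\sum_{i<j}Q(Z_i,Z_j)$ and $\hat Q_i=(n-1)^{-1}\sum_{j\ne i}Q(Z_i,Z_j)$, and define
$$\hat v_n=\frac9n\sum_{i=1}^n(\hat Q_i-\hat\tau_n)^2,\qquad \tilde T_n=\frac{T_n}{\sqrt{\max(1,\hat v_n)}},\qquad \widetilde{\mathrm{BF}}_{01}(n)=\frac1{L_n(\tilde T_n)}.$$
The prior now refers to the standardized effect $(\tau-\tau_0)/\sqrt{\max\{1,v(P)\}}$. For a truncated normal prior, one substitutes $\tilde T_n$ for $T_n$ in (8).

**Corollary 3.** *Theorems 1–4 hold for $\widetilde{\mathrm{BF}}_{01}$ with $v(P)$ and $\gamma$ replaced by $\min\{v(P),1\}$ and $\min\{\gamma,1\}$. In particular, for fixed priors on $J$, its consistency and strong consistency are equivalent. For $\tau_0=0$ and a prior as in Theorem 4(c),*
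$$\sup_{P\in\mathcal P_0}P\{\widetilde{\mathrm{BF}}_{01}(n)\le K\}\sim\frac{4Kf(0)}{3\sqrt{n\log n}}.$$

The worst-case error of $\widetilde{\mathrm{BF}}_{01}$ is therefore asymptotically equal to the error of $\mathrm{BF}_{01}$ under independence.

## 4 Concluding remarks

We have characterized the priors that make the Bayes factor for Kendall's $\tau$ consistent, and those that make it strongly consistent. Consistency in probability is unaffected by the misspecified variance of the working likelihood. Almost sure consistency and the error rates are affected, and the constant in (5) measures the effect exactly. For testing a value of $\tau$, as opposed to testing independence, these results favor a fixed prior combined with the studentized statistic.

Our results are asymptotic and concern priors that do not depend on the data. Empirical Bayes choices of the hyperparameters, and statistics with limiting $\chi^2$ distributions, are not covered.

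## References

Ahlswede, R. and Katona, G. O. H. (1978). Graphs with maximal number of adjacent pairs of edges. *Acta Math. Acad. Sci. Hungar.* **32**, 97–120.

Cai, L., Hu, Q. and Li, W. (2026). Asymptotic anytime-valid inference for U-statistics. arXiv:2605.14692.

Chatterjee, D., Maitra, T. and Bhattacharya, S. (2020). A short note on almost sure convergence of Bayes factors in the general set-up. *Amer. Statist.* **74**, 17–20.

Chib, S. and Kuffner, T. A. (2016). Bayes factor consistency. arXiv:1607.00292.

Daniels, H. E. and Kendall, M. G. (1947). The significance of rank correlations where parental correlation exists. *Biometrika* **34**, 197–208.

Datta, J., Polson, N. G., Sokolov, V. and Zantedeschi, D. (2026). A new look at Bayesian testing. arXiv:2602.11132.

Erdős, P. (1942). On the law of the iterated logarithm. *Ann. of Math.* **43**, 419–436.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19**, 293–325.

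Johnson, V. E. (2005). Bayes factors based on test statistics. *J. R. Stat. Soc. B* **67**, 689–701.

Johnson, V. E., Pramanik, S. and Shudde, R. (2023). Bayes factor functions for reporting outcomes of hypothesis tests. *Proc. Natl. Acad. Sci. USA* **120**, e2217331120.

Johnson, V. E. and Rossell, D. (2010). On the use of non-local prior densities in Bayesian hypothesis tests. *J. R. Stat. Soc. B* **72**, 143–170.

Kass, R. E. and Raftery, A. E. (1995). Bayes factors. *J. Amer. Statist. Assoc.* **90**, 773–795.

Kendall, M. G. (1938). A new measure of rank correlation. *Biometrika* **30**, 81–93.

Robbins, H. and Siegmund, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.* **41**, 1410–1429.

Rubin, H. and Sethuraman, J. (1965). Bayes risk efficiency. *Sankhyā A* **27**, 347–356.

Samara, B. and Randles, R. H. (1988). A test for correlation based on Kendall's tau. *Comm. Statist. Theory Methods* **17**, 3191–3205.

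van Doorn, J., Ly, A., Marsman, M. and Wagenmakers, E.-J. (2018). Bayesian inference for Kendall's rank correlation coefficient. *Amer. Statist.* **72**, 303–308.

Yuan, Y. and Johnson, V. E. (2008). Bayesian hypothesis tests using nonparametric statistics. *Statist. Sinica* **18**, 1185–1200.

Zhang, S., Ye, K. and Wang, M. (2021). A simple consistent Bayes factor for testing the Kendall rank correlation coefficient. arXiv:2105.00364.

## Appendix

Throughout, $\phi$ is the standard normal density, $\bar\Phi=1-\Phi$, and $C$ is a positive constant that may change from line to line. Let $\nu_n$ be the law of $\theta=c_n\Delta$ under $\Pi_n$. Then
$$L_n(t)=\int e^{\theta t-\theta^2/2}\,\nu_n(d\theta),\qquad T_n=c_n(\hat\tau_n-\tau_0)\sqrt{\frac{2n-2}{2n+5}}. \tag{A.1}$$
The function $L_n$ is convex and is bounded by $e^{t^2/2}$.

### Proof of Lemma 1

A graph is *quasi-complete* if it consists of a clique, at most one further vertex joined to part of the clique, and isolated vertices. Ahlswede and Katona (1978) proved that, among graphs with given numbers of vertices and edges, the sum of squared degrees is maximized by a quasi-complete graph or by the complement of one. Hence graphs on $n$ vertices with edge density tending to $u$ satisfy
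$$n^{-3}\sum_i\deg(i)^2\le\max\{u^{3/2},\ 2u-1+(1-u)^{3/2}\}+o(1).$$

Given the data, join $i$ and $j$ independently with probability $\{1+Q(Z_i,Z_j)\}/2$. Put $D=\{1+Q_1(Z_1)\}/2$. The densities of edges and of paths of length two have variances $O(1/n)$. So, in probability, the edge density tends to $u=ED=(1+\tau_0)/2$, and $n^{-3}\sum_i\deg(i)^2$ tends to $ED^2$. Subtracting $u^2$ gives
$$v(P)=36\operatorname{Var}D\le36\max\{F(u),F(1-u)\},\qquad F(u)=u^{3/2}-u^2.$$
With $x=\sqrt u$ and $y=\sqrt{1-u}$, we have $F(u)-F(1-u)=(x-y)(1-x)(1-y)$. The maximum is therefore $F(p)$.

Let $\tau_0\ge0$. Under $P^*$, two observations are concordant if both have $X\le\sqrt p$, and are discordant otherwise. Thus $D=\sqrt p\,\mathbf 1\{X_1\le\sqrt p\}$, which gives $\tau=2p-1=\tau_0$ and $\operatorname{Var}D=F(p)$. Replacing $Y$ by $1-Y$ changes the sign of $\tau$ and preserves $v$. ∎

### Proof of Theorem 1

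(a) Condition (C0) says that $\nu_n([-R,R])\to0$ for every $R$. For $|t|\le M\le R$,
$$e^{-MR-R^2/2}\nu_n([-R,R])\le L_n(t)\le e^{M^2/2}\nu_n([-R,R])+e^{MR-R^2/2}. \tag{A.2}$$
If (C0) holds, let $n\to\infty$ and then $R\to\infty$. This shows that $L_n\to0$ uniformly on compact sets. If (C0) fails, there is a subsequence along which $L_n$ is bounded away from zero on each compact set. Since $(T_n)$ is tight under every $P\in\mathcal P_0$, both claims follow.

(b) By (A.1) and the strong law for $U$-statistics, $x_n=T_n/c_n\to\delta=\tau-\tau_0$ almost surely. Also,
$$L_n(T_n)=\int\exp\{\tfrac94n\Delta(x_n-\Delta/2)\}\,\Pi_n(d\Delta).$$
Suppose (C1) holds and $\delta>0$, and take $\varepsilon=\delta/2$. Eventually $x_n\ge\varepsilon$, and then the integrand is at least $e^{n\varepsilon\Delta}$ on $(0,\varepsilon]$. Hence $L_n(T_n)\to\infty$ almost surely.

Conversely, suppose the first integral in (C1) is bounded along a subsequence for some $\varepsilon$. Choose a bivariate normal distribution with $0<\delta<\varepsilon/3$. Eventually $0<x_n<\varepsilon/3$. The integrand is then at most $e^{n\varepsilon\Delta}$ on $(0,\varepsilon]$ and at most $1$ elsewhere. So $L_n(T_n)$ is almost surely bounded along the subsequence. Negative $\delta$ and the second integral are handled symmetrically. ∎

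### Two auxiliary lemmas

Let $W$ be a standard Brownian motion and $U_n=W(n)/\sqrt n$. Call a sequence of events *negligible* if, for every $A>0$, its probabilities are at most $C_An^{-A}$, with $C_A$ not depending on $P$.

Gaussian approximation of $U$-statistics is classical; see Cai, Hu and Li (2026) for a recent treatment. We need the following uniform version.

**Lemma 2.** *For each $P\in\mathcal P_0$, one can define $W$ on an extension of the probability space so that the events $\{|T_n-\sqrt{v(P)}\,U_n|>3n^{-1/5}\}$ are negligible.*

*Proof.* Put $v=v(P)$, $\xi_i=3\{Q_1(Z_i)-\tau_0\}$ and $g(z,z')=Q(z,z')-Q_1(z)-Q_1(z')+\tau_0$. Then $|\xi_i|\le6$, $E\xi_i=0$, $E\xi_i^2=v$ and $|g|\le4$. By (A.1) and Hoeffding's decomposition,
$$T_n=\frac1{\sqrt n}\sum_{i=1}^n\xi_i+c_n\binom n2^{-1}\sum_{j=2}^n\sum_{i<j}g(Z_i,Z_j)+O(n^{-1/2}),$$
with an absolute constant in the last term.

Fix $k\ge2$. The inner sums are martingale differences in $j$. Given $Z_j$, each is a sum of independent, centered, bounded variables, so its $L^k$ norm is at most $C_k\sqrt n$. By the Burkholder and Minkowski inequalities, the double sum has $L^k$ norm at most $C_kn$. Since $k$ is arbitrary, the second term is at most $n^{-1/5}$ in absolute value outside negligible events.

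If $v=0$, the first term vanishes and any $W$ will do. Otherwise, the Skorokhod embedding gives a Brownian motion $B$ and independent, identically distributed times $\eta_i$ with mean $v$ such that $\sum_{i\le n}\xi_i=B(\eta_1+\dots+\eta_n)$ for all $n$. Each $\eta_i$ is bounded by a Brownian exit time from $[-6,6]$, so its moments are bounded uniformly in $P$.

By the Marcinkiewicz–Zygmund inequality, $|\sum_{i\le n}\eta_i-nv|\le n^{11/20}$ outside negligible events. By the reflection principle, the supremum of $|B(s)-B(nv)|$ over $s\ge0$ with $|s-nv|\le n^{11/20}$ is at most $n^{3/10}$ outside negligible events. Take $W(s)=B(vs)/\sqrt v$. ∎

The next lemma is a form of the Kolmogorov–Erdős test (Erdős 1942). The classical statement assumes a monotone boundary. Our critical values need not be monotone, so we include a proof by first and second moments.

**Lemma 3.** *Suppose $2\le u_n\le\sqrt n$ for all $n\ge N/2$. With an absolute constant $C$,*
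$$C^{-1}\min\{1,S_N(u,1)\}\le P(U_n\ge u_n\text{ for some }n\ge N)\le C\,S_{N/2}(u,1).$$
*Moreover, $P(U_n\ge u_n\text{ infinitely often})$ is $0$ if the series converges and $1$ if it diverges.*

*Proof.* Note that $2\le\bar u_n\le\sqrt n$ for $n\ge N/2$. Fix $N'>N$.

*Upper bound.* Let $H=\sum_{n\ge N/2}n^{-1}U_n^2\mathbf 1\{U_n\ge\bar u_n\}$. For $x\ge1$ we have $E[U_n^2;U_n\ge x]=x\phi(x)+\bar\Phi(x)\le2x\phi(x)$. Hence $EH\le CS_{N/2}(u,1)$.

Let $E_m$ be the event that $m$ is the largest index in $[N,N']$ with $U_m\ge u_m$. It is determined by $(W(j))_{j\ge m}$. Given these variables, $W(n)$ for $n\le m$ is normal with mean $nW(m)/m$ and variance $n(m-n)/m$.

There are at least $m/u_m^2$ integers $n$ with $0\le m-n\le m/u_m^2$, and all of them satisfy $n\ge3m/4$. For each such $n$, on $E_m$, the conditional probability that $W(n)\ge u_m\sqrt m$ is at least
$$\bar\Phi\bigl(u_m\sqrt{(m-n)/n}\bigr)\ge\bar\Phi(2).$$
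When this happens, $U_n\ge u_m\sqrt{m/n}\ge\bar u_n$ and $U_n^2/n\ge u_m^2/m$. Thus $E[H;E_m]\ge\bar\Phi(2)P(E_m)$. Sum over $m$ and let $N'\to\infty$.

*Lower bound.* Let $A_n=\{U_n\ge\bar u_n\}$ and $V=\sum_{n=N}^{N'}n^{-1}\bar u_n^2\mathbf 1_{A_n}$. By Mills' ratio, $EV$ is within absolute constant factors of the corresponding partial sum of $S_N(u,1)$. We claim that
$$EV^2\le C\{(EV)^2+EV\}. \tag{A.3}$$
By symmetry, it suffices to sum over pairs $(m,n)$ with $x:=\bar u_m\le y:=\bar u_n$. Let $\rho=\{\min(m,n)/\max(m,n)\}^{1/2}$ be the correlation of $U_m$ and $U_n$.

First suppose $\rho xy\le1$, so that $\rho\le1/4$. At a point $(x+s,y+t)$ with $s,t\ge0$, the joint density of $(U_m,U_n)$ is at most $2e^{\rho(x+s)(y+t)}\phi(x+s)\phi(y+t)$. Also,
$$\rho(x+s)(y+t)\le1+(s+t)/2+(s^2+t^2)/2.$$
Integration gives
$$P(A_m\cap A_n)\le\frac{2e\,\phi(x)\phi(y)}{(x-1/2)(y-1/2)}\le CP(A_m)P(A_n).$$
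These pairs contribute at most $C(EV)^2$.

Now suppose $\rho xy>1$, and put $w=(x+y)/2$. Since $e^{s^2/2}\bar\Phi(s)$ is decreasing,
$$P(A_m\cap A_n)\le P(U_m+U_n\ge2w)=\bar\Phi\bigl(w\sqrt{2/(1+\rho)}\bigr)\le\bar\Phi(w)e^{-w^2(1-\rho)/4}.$$
Here $w^2\ge xy\ge(x^2+\rho^{-1})/2$. Moreover, $s^2\bar\Phi(s)$ decreases on $[2,\infty)$, so $y^2\bar\Phi(w)\le4w^2\bar\Phi(w)\le4x^2\bar\Phi(x)$. For fixed $m$, these pairs therefore contribute at most
$$\frac{4x^2\bar\Phi(x)}m\sum_{n\ge1}\frac{x^2}n\exp\{-(x^2+\rho^{-1})(1-\rho)/8\}.$$
We bound the last sum in two parts. For $m/2\le n\le2m$ we have $1-\rho\ge|n-m|/(4m)$. As $x^2\le m$, this part is at most
$$\frac{2x^2}m\sum_{j\in\mathbb Z}e^{-x^2|j|/(32m)}\le\frac{2x^2}m\Bigl(1+\frac{64m}{x^2}\Bigr)\le130.$$
For the other $n$ we have $1-\rho>1/4$. That part is at most $32x^2e^{-x^2/32}\sum_n\rho/n\le C$, because $\sum_n\rho/n\le4$. Summing over $m$ proves (A.3).

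The Cauchy–Schwarz inequality now gives $P(V>0)\ge C^{-1}\min(1,EV)$. Suppose $n$ is the first index in $[N,N']$ at which $A_n$ occurs. Then $W(n)\ge u_m\sqrt m$ for a nonrandom $m=m(n)\in[n,2n]$ attaining the minimum in (6). With conditional probability at least $1/2$ we have $W(m)\ge W(n)$, and hence $U_m\ge u_m$. Letting $N'\to\infty$ proves the lower bound.

Finally, let $N\to\infty$. The probability of infinitely many crossings is $0$ if the series converges, and at least $C^{-1}$ if it diverges. In the second case it equals $1$ by the Hewitt–Savage law. ∎

We shall use three elementary properties of (6), valid for sequences tending to infinity and for large $N$.

**(S1)** $\max\{S_N(u,v),S_N(u',v)\}\le S_N(\min(u,u'),v)\le S_N(u,v)+S_N(u',v)$.

**(S2)** If $u_n^2-u_n'^2=O(1)$, then $S_N(u,v)$ and $S_N(u',v)$ are within constant factors of each other.

**(S3)** $S_N(u/\sqrt v,1)=v^{-1/2}S_N(u,v)$.

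Property (S1) holds because the bar operation commutes with minima and $xe^{-x^2/(2v)}$ is eventually decreasing. Property (S2) holds because a bound $B$ on $|u_n^2-u_n'^2|$ gives the bound $2B$ for the barred sequences. Property (S3) is immediate.

### Proof of Theorem 2

(a) Under (C0), $L_n\to0$ uniformly on compact sets. By convexity, for large $n$,
$$\{t:L_n(t)\ge1/K\}=(-\infty,-t_n^-]\cup[t_n^+,\infty),$$
where $t_n^\pm\in(0,\infty]$ tend to infinity and $t_n(K)=\min(t_n^+,t_n^-)$. Put $u_n^\pm=\min(t_n^\pm,\log n)$. The series (6) for the sequence $(\log n)$ has tails $o(N^{-A})$ for every $A$. By (S1),
$$S_N(t(K),v)\le S_N(u^+,v)+S_N(u^-,v)\le2S_N(t(K),v)+o(N^{-A}). \tag{A.4}$$

By Lemma 2, outside an event of probability $o(N^{-A})$ uniformly in $P\in\mathcal P_0$,
$$|T_n-\sqrt{v(P)}\,U_n|\le n^{-1/6}\quad\text{and}\quad|T_n|<\log n\qquad\text{for all }n\ge N. \tag{A.5}$$
When (A.5) holds, for either sign,
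$$\pm\sqrt v\,U_n\ge u_n^\pm+n^{-1/6}\ \Longrightarrow\ \pm T_n\ge t_n^\pm\ \Longrightarrow\ \pm\sqrt v\,U_n\ge u_n^\pm-n^{-1/6}. \tag{A.6}$$
Adding or subtracting $n^{-1/6}$ changes $(u_n^\pm)^2$ by $o(1)$. After division by $\sqrt v$, all four boundaries in (A.6) eventually lie in $[2,\sqrt n]$. Apply Lemma 3 to $W$ and $-W$, and use (S2), (S3) and (A.4). This proves (7).

Almost surely, (A.5) holds for some $N$. The zero–one statement therefore also follows from (A.6) and Lemma 3. If $v(P)=0$, then $T_n\to0$ almost surely, and so $L_n(T_n)\to0$.

(b) For necessity, use Theorem 1 and apply part (a) to $P^*$. For sufficiency, use Theorem 1(b) and part (a), noting that $S_N(t(K),v)$ increases with $v$. Finally, for every $P\in\mathcal P_0$ and large $n$, the last inequality in (A.6) implies $\pm\sqrt\gamma\,U_n\ge u_n^\pm-n^{-1/6}$. Hence, for large $N$,
$$\sup_{P\in\mathcal P_0}e_N(P,K)\le CS_{N/2}(t(K),\gamma)+N^{-A}, \tag{A.7}$$
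which gives the uniform statement. ∎

### Proof of Theorem 3

We often drop the index $n$. Put $\ell=c_n\lambda$, $k=c_n\kappa$ and $d=1-|\tau_0|$. Then $r^2=1+k^2$ and $[-d,d]\subset J\subset[-2,2]$. The measure $\nu_n$ is $N(\ell,k^2)$ conditioned on $c_nJ$.

*Step 1: (C0) is equivalent to $|\ell|+k\to\infty$.* Suppose $|\ell|+k\le M$ along a subsequence. Then $[-M,M]\supset[\ell-k,\ell+k]$, and eventually $[-M,M]\subset c_nJ$. So $\nu_n([-M,M])\ge2\Phi(1)-1$ there, and (C0) fails.

For the converse, let $R=\min\{dc_n,\max(|\ell|,k)\}$. We show that
$$\nu_n([-M,M])\le7M/R\qquad\text{for }0<M\le R/2. \tag{A.8}$$
By reflection, assume $\ell\ge0$. Let $p_n$ be the density of $\nu_n$, and take $|\theta|\le M$ and $\theta'\in[R/2,R]$. If $\ell\ge R$, then $p_n(\theta')\ge p_n(\theta)$. Otherwise $|\theta'-\ell|\le R\le k$, so $p_n(\theta')\ge e^{-1/2}p_n(\theta)$. Integrating over $\theta'$ gives $p_n(\theta)\le2e^{1/2}/R$, which proves (A.8). If $|\ell|+k\to\infty$, then $R\to\infty$, and (C0) follows.

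*Step 2: (C1) implies the second condition in (9).* Put $\beta=\lambda/\kappa^2$. The prior density $f_n$ is proportional to $\exp\{\beta x-x^2/(2\kappa^2)\}$ on $J$. Suppose $\beta\ge n\varepsilon$ along a subsequence, for some $\varepsilon\in(0,d]$. Then
$$\int_0^\varepsilon e^{n\varepsilon x}f_n(-x)\,dx=\int_0^\varepsilon e^{(n\varepsilon-2\beta)x}f_n(x)\,dx\le1,$$
so (C1) fails. The case $\beta\le-n\varepsilon$ is symmetric. Hence (C1) forces $\beta=o(n)$.

*Step 3: (9) implies (C1).* First, $n\kappa\to\infty$. Indeed, if $n\kappa$ were bounded along a subsequence, then $\lambda=o(n\kappa^2)=o(1/n)$ there, contradicting the first condition in (9).

It suffices to check (C1) for $\varepsilon\le d$. Put $g(y)=\exp\{|\beta|y-y^2/(2\kappa^2)\}$. The normalizing constant of $f_n$ is at most $2\int_0^2g$. Before normalization, each integral in (C1) is at least
$$\int_0^\varepsilon\exp\Bigl\{(n\varepsilon-|\beta|)x-\frac{x^2}{2\kappa^2}\Bigr\}dx\ge\frac\varepsilon2\int_0^2e^{n\varepsilon^2y/4}g(y)\,dy$$
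for large $n$. Here we substituted $x=\varepsilon y/2$ and used $\beta=o(n)$. For every fixed $M$,
$$\frac{\int_0^{M/n}g}{\int_0^2g}\le\frac{M\exp(|\beta|M/n+1/2)}{n\min(\kappa,2)}\to0.$$
Each integral in (C1) therefore has lower limit at least $(\varepsilon/4)e^{\varepsilon^2M/4}$. As $M$ is arbitrary, (C1) holds. Steps 1–3 and Theorem 1 prove (a).

*Step 4: the critical values.* Assume $|\ell|+k\to\infty$, so that $h_n\to\infty$. Fix $K$ and put $\omega_n=(\log n)^{1/4}$. We claim that
$$\min\{t_n(K),\omega_n\}^2=\min\{h_n,\omega_n\}^2+O(1). \tag{A.9}$$
Assume $\ell\ge0$ by reflection. Put $z=\ell/(1+r)$, so that $h_n^2=z^2+2\log r$. We divide the indices $n$ into two classes.

First consider those with $\max(\ell,k)>n^{1/4}$. By (A.2) and (A.8), for large $n$,
$$\sup_{|t|\le\omega_n}L_n(t)\le21\,\omega_ne^{\omega_n^2/2}n^{-1/4}+e^{-3\omega_n^2/2}\to0.$$
Thus eventually $t_n(K)\ge\omega_n$. Also, either $r\ge n^{1/8}$ or $z\ge n^{1/8}/2$, so eventually $h_n\ge\omega_n$. This proves (A.9) for the first class.

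Now consider those with $\max(\ell,k)\le n^{1/4}$. The laws $N(\ell,k^2)$ and $N((k^2t+\ell)/r^2,k^2/r^2)$ both give $c_nJ$ probability $1-o(1)$, uniformly in $|t|\le\omega_n$. Completing the square gives, uniformly in this range,
$$2\log L_n(t)=G(t)-2\log r+o(1),\qquad G(t)=t^2-\frac{(t-\ell)^2}{r^2}.$$
On $[0,\infty)$, the function $G$ increases strictly to infinity and satisfies $G(-t)\le G(t)$. Moreover, $G(0)-2\log r=-\ell^2/r^2-2\log r\to-\infty$. So for each fixed $B$ and large $n$, the equation $G(x)=2\log r+B$ has a unique positive root $x_B$. Taking $B_\pm=-2\log K\pm1$, we obtain
$$\min(x_{B_-},\omega_n)\le\min\{t_n(K),\omega_n\}\le\min(x_{B_+},\omega_n).$$

It remains to show that $x_B^2=h_n^2+O(1)$. For $t>0$, factorization gives
$$G(t)=(t^2-z^2)\psi(t),\qquad\psi(t)=\Bigl(1+\frac1r\Bigr)\Bigl(1+\frac{z-t}{r(z+t)}\Bigr).$$
Hence $x_B^2-z^2=(2\log r+B)/\psi(x_B)$. If $r\ge2$, the bounds $1-r^{-2}\le\psi\le(1+1/r)^2$ give $1/\psi=1+O(1/r)$, so $x_B^2-z^2=2\log r+O(1)$.

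Along the indices with $r<2$, we have $z\to\infty$. Since $\psi\ge2/3$ on $(0,2z]$, it follows that $G(2z)\ge2z^2\to\infty$. Thus eventually $x_B\le2z$, and $x_B^2-z^2=O(1)=2\log r+O(1)$. This completes the proof of (A.9).

*Step 5: conclusion.* For every $v>0$ we have $S(\omega,v)<\infty$. By (A.9), (S1) and (S2), the series $S(t(K),v)$ and $S(h,v)$ converge or diverge together, whatever the value of $K$. Parts (b) and (c) follow by applying Theorem 2 to all rational $K>0$. ∎

### Proofs of Corollaries 1 and 2

In Corollary 1, the two inequalities restate (9). Suppose they hold. If $b<1/2$, then $r_n$ grows like a positive power of $n$. If $b\ge1/2$, then $r_n$ is bounded and $a<1/2$, so $h_n\asymp n^{1/2-a}$. In both cases $h_n^2\ge C^{-1}\log n$ eventually, so $S(h,\gamma)<\infty$.

In Corollary 2, (9) holds and $h_n^2=2q\log\log n+2s\log\log\log n+O(1)$. The main term is eventually increasing. By (S2), $S(h,\gamma)$ converges together with
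$$\sum_n\frac{(\log\log n)^{1/2-s/\gamma}}{n(\log n)^{q/\gamma}},$$
which converges exactly in the stated cases. ∎

### Proof of Theorem 4

(a) For a fixed prior, (C0) means $\Pi(\{0\})=0$. By monotone convergence, (C1) means that $\Pi$ charges every one-sided neighborhood of zero. Apply Theorem 1.

(b) We use the mixture martingale of Robbins and Siegmund (1970),
$$L_n(U_n)=\int\exp\{\tfrac32\Delta W(n)-\tfrac98n\Delta^2\}\,\Pi(d\Delta).$$
It is nonnegative, so it converges almost surely. By (C0) and (A.2), its limit is $0$. In the notation of the proof of Theorem 2, the events $\pm U_n\ge u_n^\pm$ thus occur only finitely often. Lemma 3 and (A.4) give $S(t(K),1)<\infty$ for every $K$. Theorem 2(a) now proves the claim for $v(P)\le1$.

If $v=v(P)>1$, choose $q\in(1,v)$. Let $\Pi$ have density proportional to $|\Delta|^{-1}\{\log(4/|\Delta|)\}^{-q}$ on $J$. This prior satisfies the conditions in (a). For large $n$ and $1\le t\le\log n$,
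$$L_n(t)\ge e^{(t^2-1)/2}\nu_n([t,t+1])\ge\frac{e^{t^2/2}}{C\,t\,(\log n)^q}.$$
At $t=(2v\log\log n)^{1/2}$, the right side tends to infinity. So for every $K$, eventually $t_n(K)\le(2v\log\log n)^{1/2}$, and $S(t(K),v)$ diverges. Theorem 2(a) gives $\liminf_n\mathrm{BF}_{01}(n)=0$ almost surely.

(c) By dominated convergence, uniformly in $|t|\le\log n$,
$$L_n(t)=\frac{e^{t^2/2}}{c_n}\int e^{-y^2/2}f\Bigl(\frac{t+y}{c_n}\Bigr)dy=\frac{\sqrt{2\pi}f(0)}{c_n}e^{t^2/2}\{1+o(1)\}.$$
Therefore
$$(t_n^\pm)^2=\log\frac{9n}{8\pi K^2f(0)^2}+o(1).$$
By (S2), $S_N(t(K),v)\asymp N^{-1/(2v)}\sqrt{\log N}$. Theorem 2 then gives strong consistency and the second relation in (11).

By (A.5), up to an error $o(n^{-A})$, the probability $P(\pm T_n\ge t_n^\pm)$ lies between $\bar\Phi\{(t_n^\pm+n^{-1/6})/\sqrt v\}$ and $\bar\Phi\{(t_n^\pm-n^{-1/6})/\sqrt v\}$. Take $A>1/(2v)$ and use $\bar\Phi(x)\sim\phi(x)/x$. Adding the two tails gives the first relation in (11).

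The last upper bound holds uniformly over $\mathcal P_0$ when $v$ is replaced by $\gamma$. Together with (A.7), this bounds both suprema from above. The distribution $P^*$ supplies the matching lower bounds. ∎

### Proof of Corollary 3

We have $\hat v_n=9(n^{-1}\sum_i\hat Q_i^2-\hat\tau_n^2)$. Uniformly over all $P$,
$$E\hat Q_i^2=EQ_1(Z_1)^2+O(1/n),\qquad E\hat\tau_n^2=\tau^2+O(1/n).$$
Thus $E\hat v_n=v(P)+O(1/n)$. Changing one observation changes $\hat v_n$ by at most $C/n$. By the bounded differences inequality, the events $\{|\hat v_n-v(P)|>n^{-1/3}\}$ are negligible.

The map $x\mapsto\max(1,x)^{-1/2}$ is Lipschitz and bounded by $1$. So for $P\in\mathcal P_0$ and large $n$, Lemma 2 gives
$$\bigl|\tilde T_n-\sqrt{\min\{v(P),1\}}\,U_n\bigr|\le3n^{-1/5}+Cn^{-1/3}\log n\le n^{-1/6}$$
outside negligible events. Hence (A.5) holds for $\tilde T_n$, with $\min\{v(P),1\}$ in place of $v(P)$. The largest value of this variance is $\min\{\gamma,1\}$, attained at $P^*$.

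For $P\notin\mathcal P_0$, we have $\tilde T_n/c_n\to(\tau-\tau_0)/\sqrt{\max\{1,v(P)\}}$ almost surely. This limit has the sign of $\tau-\tau_0$ and is no larger in absolute value, which is all that the proof of Theorem 1(b) requires. The rest of the proofs of Theorems 1–4 use the statistic only through (A.5) and the tightness it implies, so they apply unchanged. The final formula is (11) with $v=1$. ∎
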